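# Transformation Recovery via Sample Splitting

Claude

*Autonomous unpublished manuscript*

## Abstract

We seek an elementary proof that linear transformations can be recovered as weighted sums of rank-one samples, which is the main theorem of Hashimoto, Duchi, and Liang (2017). The original proof combines two matrix concentration inequalities. We split the sample into blocks and observe that one accurate block is enough, so that Chebyshev's inequality already gives an exponential tail. The argument is self-contained. Moreover, it controls the Frobenius norm, lowers the prefactor of the tail bound from $Kd$ to at most 2, and gains a factor of $K$ in the exponent.

## 1 Introduction

Hashimoto, Duchi, and Liang [1] learn $K$ transformation matrices $A_1^*,\dots,A_K^*\in\mathbb R^{d\times d}$ from points $x_i$ and their neighbors $\bar x_i$. Their convex program searches only over weighted sums of the rank-one matrices $(\bar x_i-x_i)x_i^\top$. Their main theorem [1, Theorem 1] justifies this restriction: with high probability, some such sum is close to each $A_k^*$.

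The known proof has two costs. First, it uses the matrix Bernstein inequality and a tail bound for matrix Rademacher series, whose standard derivations rest on Lieb's concavity theorem [9]. Second, it splits the error into $K$ terms of two kinds, which must be estimated separately and recombined.

Both costs come from analyzing one prescribed choice of weights. The theorem asserts that good weights *exist*, which means that $A_k^*$ is close to the span of the rank-one samples. If $A_k^*$ is far from this span, then it is far from the span of every block of samples. Disjoint blocks are independent, so their failure probabilities multiply.

Our contribution is a proof built on this observation. It consists of one short lemma and a computation of two moments. It uses no moment generating function, matrix concentration inequality, or union bound. We obtain the bound of [1], with its constants, for every $K$, $d$, sample size, and accuracy. The statement in [1] omits a normalization of the transformation strengths that its proof uses and without which it is false. We make this explicit and prove a bound valid at every scale.

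## 2 Problem statement

We write $\|\cdot\|$ for the Euclidean norm of a vector or the operator norm of a matrix, and $\|\cdot\|_F$ for the Frobenius norm. Fix $A_1^*,\dots,A_K^*\in\mathbb R^{d\times d}$ with $M:=\max_k\|A_k^*\|>0$.

**Sampling model.** The points $x_1,\dots,x_r\in\mathbb R^d$ are independent, with $\mathbb E[x_ix_i^\top]=I$ and $\|x_i\|^2\le C_2$ almost surely. The strength matrix $t\in\mathbb R^{r\times K}$ is independent of the points, with $|t_{ik}|\le C_1$ almost surely. The neighbors are

$$
\bar x_i=x_i+\sum_{l=1}^K t_{il}A_l^*x_i .
$$

For some $\sigma>0$, we assume one of the following:

- **(a)** the rows of $t$ are independent and $\mathbb E[t^\top t]=r\sigma^2I$;
- **(b)** $t^\top t=r\sigma^2I$ almost surely.

These cover the hypothesis $t^\top t/r=\sigma^2I$ of [1], whether it is read in expectation or literally. In [1] the strengths are also symmetric, so the condition $t_{ik}<C_1$ there gives our two-sided bound. We do not otherwise need symmetry or identical distributions.

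**The recovery guarantee.** Theorem 1 of [1] states that, given the points and their neighbors, there exist weights $\alpha\in\mathbb R^{r\times K}$ such that for each $k\in[K]$,

$$
P\Big(\Big\|A_k^*-\sum_{i=1}^r\alpha_{ik}(\bar x_i-x_i)x_i^\top\Big\|>\epsilon\Big)
<Kd\,\exp\Big(-\frac{r\epsilon^2}{4K^2C_1^2C_2^2M^2\,(1+\epsilon/(KM))}\Big).
\tag{1}
$$

This is a statement about what the samples can represent. Both in [1] and here, the weights are random and depend on unobserved quantities.

**Scale.** Multiplying $t$ by a small constant shrinks $C_1$ but leaves the span of the samples unchanged. Hence (1) cannot hold for arbitrarily small $\sigma$; Section 5 gives a counterexample. The proof in [1] takes $\sigma=1$, through the identity $\sum_jt_{jk}^2/r=1$ in its Case 2. We prove (1) as written for all $\sigma\ge1$, and with $C_1/\sigma$ in place of $C_1$ for all $\sigma>0$.

## 3 Elementary recovery of transformations

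We first approximate a single vector by the span of independent samples, and then apply the result to each transformation.

### 3.1 Approximating one vector via sample splitting

For intuition, take i.i.d. vectors with mean $\mu$. Cut them into $b$ blocks, each large enough that, by Chebyshev's inequality, its average is within $\epsilon$ of $\mu$ with probability at least $1/2$. The span contains all $b$ averages, so it misses the $\epsilon$-ball around $\mu$ with probability at most $2^{-b}$. Choosing the blocks at random makes the same argument work without identical distributions.

**Lemma 1.** *Let $Y_1,\dots,Y_r$ be independent random vectors in $\mathbb R^D$ with $\sum_i\mathbb E\|Y_i\|^2\le v$, where $0<v<\infty$, and let $\mu=\sum_i\mathbb EY_i$. For every $\epsilon>0$,*

$$
p:=P\big(\operatorname{dist}(\mu,\operatorname{span}\{Y_1,\dots,Y_r\})>\epsilon\big)\le\min(2,D)\,e^{-\epsilon^2/(3v)} .
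$$

*Proof.* Let $b=\lfloor\epsilon^2/(2v)\rfloor$. We show that $p\le2^{-b}$, which is trivial if $b=0$. Otherwise, draw labels $c_1,\dots,c_r$ uniformly from $[b]$, independently of each other and of the $Y_i$, and set

$$
S_j=\sum_{i=1}^r b\,\mathbf 1\{c_i=j\}\,Y_i,\qquad j\in[b].
$$

The summands of $S_j$ are independent, with means $\mathbb EY_i$ and second moments $b\,\mathbb E\|Y_i\|^2$. Thus $\mathbb E\|S_j-\mu\|^2\le bv\le\epsilon^2/2$, and Chebyshev's inequality gives $P(\|S_j-\mu\|>\epsilon)\le1/2$ for every $j$.

By averaging, there is a labeling $c$ for which the numbers $q_j=P(\|S_j-\mu\|>\epsilon\mid c)$ sum to at most $b/2$. Fix this labeling. Then $S_1,\dots,S_b$ are independent, because they use disjoint sets of samples, and all of them lie in the span. By the AM–GM inequality and $\ln2>2/3$,

$$
p\le q_1\cdots q_b\le2^{-b}\le2\cdot2^{-\epsilon^2/(2v)}\le2e^{-\epsilon^2/(3v)} .
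$$

It remains to remove the factor 2 when $D=1$. In that case the distance is $|\mu|$ if every $Y_i$ vanishes and zero otherwise, so we may assume $|\mu|>\epsilon$. With $\pi_i=P(Y_i\ne0)$, Cauchy–Schwarz gives $\epsilon^2<\big(\mathbb E\sum_iY_i\mathbf 1\{Y_i\neq0\}\big)^2\le v\sum_i\pi_i$. Hence $p=\prod_i(1-\pi_i)\le e^{-\epsilon^2/v}$. ∎

### 3.2 Recovering multiple transformations

Each rank-one sample mixes all $K$ transformations. As observed in [1], weighting by $t_{ik}/(r\sigma^2)$ isolates $A_k^*$ in expectation. To apply Lemma 1, we need only this fact and a second moment.

**Theorem 1.** *In the model of Section 2, there exist weights $\alpha\in\mathbb R^{r\times K}$ such that for all $k\in[K]$ and $\epsilon>0$,*

$$
P\Big(\Big\|A_k^*-\sum_{i=1}^r\alpha_{ik}(\bar x_i-x_i)x_i^\top\Big\|_F>\epsilon\Big)
\le\min(2,d)\,\exp\Big(-\frac{r\sigma^2\epsilon^2}{3Kd\,C_1^2C_2M^2}\Big).
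\tag{2}
$$

*In particular, (1) holds for $\sigma\ge1$, and it holds for all $\sigma>0$ with $C_1/\sigma$ in place of $C_1$.*

*Proof.* Let the $k$-th column of $\alpha$ minimize the Frobenius norm in (2), taking the least squares solution of minimum norm. The error is then the distance from $A_k^*$ to the span of the rank-one samples. We may assume (a): under (b), condition on $t$ and note that a constant matrix satisfying (b) satisfies (a).

Fix $k$. The matrices

$$
Y_i=\frac{t_{ik}}{r\sigma^2}\,(\bar x_i-x_i)x_i^\top
$$

are independent and lie in this span. Since $t$ is independent of the points and $\mathbb E[x_ix_i^\top]=I$,

$$
\sum_i\mathbb EY_i=\frac1{r\sigma^2}\sum_l\mathbb E[t^\top t]_{kl}\,A_l^*=A_k^*,
$$

$$
\sum_i\mathbb E\|\bar x_i-x_i\|^2=\sum_{l,m}\mathbb E[t^\top t]_{lm}\operatorname{tr}(A_l^{*\top}A_m^*)=r\sigma^2\sum_l\|A_l^*\|_F^2\le r\sigma^2KdM^2 .
$$

Because $\|yx^\top\|_F=\|y\|\,\|x\|$, it follows that

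$$
\sum_i\mathbb E\|Y_i\|_F^2\le\frac{C_1^2C_2}{r^2\sigma^4}\sum_i\mathbb E\|\bar x_i-x_i\|^2\le\frac{Kd\,C_1^2C_2M^2}{r\sigma^2}=:v .
$$

Lemma 1 with $D=d^2$ now gives (2). To deduce (1), use $\|\cdot\|\le\|\cdot\|_F$, $\min(2,d)\le Kd$, and $d=\mathbb E\|x_1\|^2\le C_2$. The resulting inequality is strict because $3K<4K^2$. ∎

## 4 Related Work and Discussion

The recovery theorem and the weighting that defines $Y_i$ are due to Hashimoto, Duchi, and Liang [1]. We know of no later proof of their theorem. One can shorten their argument by applying a single Bernstein inequality to $\sum_iY_i$, either for matrices [9] or in Hilbert space [7] (see [6, Lemma 2] for a recent treatment). That route describes the particular weights of [1], which ours does not. However, it leaves the exponential tail to the cited inequality, whose proof requires exponential moment estimates for matrices or norms. Section 3 derives the tail in full from a variance bound.

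Amplifying a Chebyshev bound over independent blocks is a classical idea. It underlies the median-of-means method of Nemirovski and Yudin [5], which has also been studied with random blocks [3]. The closest result to Lemma 1 is that of Minsker [4, Corollary 4.1], who takes the geometric median of block averages in a Hilbert space. This median lies in the span of the sample, so for i.i.d. vectors his result gives a bound of the same form, with 121 in place of 3. His proof needs a geometric lemma on medians and a binomial tail bound, because his estimator must find a good point without knowing $\mu$. For an existence statement, one good block suffices. This removes both steps and gives a constant small enough for (1).

Hayakawa, Lyons, and Oberhauser [2, proof of Proposition 4] use the same one-good-block observation for membership in a random convex hull. Proving that an approximation exists by computing the variance of a random one is Maurey's empirical method [8]. We claim none of these devices as new. What we add is that together they replace all of the matrix concentration in the recovery theorem, under either reading of its hypothesis.

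In summary, recovering transformations from rank-one samples requires only a mean, a second moment, and independence across blocks. With $\sigma=1$, Frobenius error at most $\epsilon$ for a given transformation is attained with probability at least $1-\delta$ once $r\ge3Kd\,C_1^2C_2M^2\epsilon^{-2}\ln(2/\delta)$. This is linear in $K$, whereas the sample size given by (1) is at least quadratic.

## References

[1] T. B. Hashimoto, J. C. Duchi, and P. Liang. Unsupervised transformation learning via convex relaxations. In *Advances in Neural Information Processing Systems 30*, 2017. arXiv:1711.02226.

[2] S. Hayakawa, T. Lyons, and H. Oberhauser. Estimating the probability that a given vector is in the convex hull of a random sample. arXiv:2101.04250, 2021.

[3] P. Laforgue, S. Clémençon, and P. Bertail. On medians of (randomized) pairwise means. In *International Conference on Machine Learning*, 2019.

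[4] S. Minsker. Geometric median and robust estimation in Banach spaces. *Bernoulli*, 21(4):2308–2335, 2015.

[5] A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[6] T. Nguyen-Cung and B. T. Nguyen. Algorithmic stability I: Concentration in Hilbert space. arXiv:2611.39677, 2026.

[7] I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Annals of Probability*, 22(4):1679–1706, 1994.

[8] G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, École Polytechnique, 1980–1981.

[9] J. A. Tropp. An introduction to matrix concentration inequalities. *Foundations and Trends in Machine Learning*, 8(1–2):1–230, 2015.

## 5 Extra results

The following remarks concern the formulation of the theorem. The proof above does not use them.

**A normalization is necessary.** Take $K=1$, $d=2$, and $A_1^*=I$. Let the $t_{i1}$ be independent and uniform on $\{\pm\sigma\}$, and let the $x_i$ be uniform on $\{\pm\sqrt2e_1,\pm\sqrt2e_2\}$. The hypotheses of [1] hold with $C_1=2\sigma$ and $C_2=3$. With probability $2^{-r}$, every $x_i$ is a multiple of $e_1$. Every weighted sum of the samples then annihilates $e_2$, so the error is at least 1 for any weights. Yet for $\epsilon=1/2$ and fixed $r$, the right side of (1) tends to zero as $\sigma\to0$.

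**The freedom to choose weights is necessary.** The weights $\alpha_{ik}=t_{ik}/(r\sigma^2)$ used in [1] do not satisfy (1) in every case, even when $\sigma=1$. Take $K=d=r=1$ and $A_1^*=1$, with $t_{11}$ a random sign and $x_1$ symmetric with $x_1^2$ uniform on $\{0,2\}$. These weights always have error $|1-x_1^2|=1$, while the right side of (1) is less than 1 at $\epsilon=1/2$. Theorem 1 covers this case.

**The weights need not depend on the transformations.** Fix $k$, and let $W_i\in\mathbb R^{Kd\times d}$ be the vertical stack of the blocks $t_{ik}t_{il}\,x_ix_i^\top/(r\sigma^2)$ for $l\in[K]$. As before, we may assume (a). Then $J=\sum_i\mathbb EW_i$ has $I$ as its $k$-th block and zeros elsewhere, and

$$
\sum_i\mathbb E\|W_i\|_F^2\le\frac{C_1^2C_2^2}{r^2\sigma^4}\,\mathbb E\|t\|_F^2=\frac{KC_1^2C_2^2}{r\sigma^2}.
$$

Let $\beta$ be the minimum-norm least squares solution of $\sum_i\beta_iW_i\approx J$, and set $\alpha_{ik}=\beta_it_{ik}/(r\sigma^2)$. These weights depend only on the points and strengths. The matrix $B=[A_1^*\ \cdots\ A_K^*]$ satisfies $\|B\|\le\sqrt KM$, and

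$$
A_k^*-\sum_i\alpha_{ik}(\bar x_i-x_i)x_i^\top=B\Big(J-\sum_i\beta_iW_i\Big).
$$

By Lemma 1 at accuracy $\epsilon/(\sqrt KM)$, the Frobenius error exceeds $\epsilon$ with probability at most

$$
\min(2,Kd^2)\exp\Big(-\frac{r\sigma^2\epsilon^2}{3K^2C_1^2C_2^2M^2}\Big).
$$

Since $\min(2,Kd^2)\le Kd$, these weights also satisfy (1) for $\sigma\ge1$.
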